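# Outlier-Resistant Estimation of Linear Contrasts and of the CATE under Additive Contamination of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outlier-resistant estimators of treatment effects usually require symmetric outcomes or a model for the effect. We show that neither is needed when the contamination is additive, i.i.d. and independent of the other variables. Its law may be unknown, asymmetric and without moments. If it is nonzero with probability $\varepsilon<1$, then every linear contrast $\sum_i w_iu_i$ of clean outcomes bounded by a known $B$ can be recovered with root mean squared error $CB\sqrt\varepsilon\,\|w\|_2/(1-\varepsilon)$. The estimator does not use $\varepsilon$. When no weight is dominant, this order is optimal even if the contamination law is known. We also obtain finite-sample confidence intervals and the minimax rate for a smooth conditional average treatment effect (CATE), assuming a root-$n$ propensity estimate and a known bound on a clean moment of order at least two. The proofs rest on a sharp lower bound for the convolution of a signed function with an arbitrary probability law.

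*Key words and phrases:* Additive outliers, Concentration function, Conditional average treatment effect, Inverse probability weighting, Minimax rate.

## 1. Introduction

Many estimators of treatment effects are linear contrasts, that is, weighted sums of outcomes whose weights add to zero. Examples include the difference of means, normalized inverse probability weighting (IPW), matching and difference-in-differences. A single outlier can destroy any of them.

Mo and Wang (2026) protect the IPW estimator of the CATE (Abrevaya et al., 2015) by local M-estimation. Their theory requires symmetric potential outcomes, and symmetry also underlies Harada and Fujisawa (2024) and Qiu et al. (2026). In the simulations of Mo and Wang, the same additive error law acts on both arms. Least squares performs badly when the outliers are Cauchy. When the outliers are a point mass, the coverage of the Huber interval falls to 19%, although, as they observe, such outliers largely cancel between the arms. This raises the question studied here: can one procedure exploit the cancellation for every error law, and at what cost?

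The answer is known when the signal follows a model. In linear regression with errors independent of the design, the error scales as $1/\{(1-\varepsilon)\sqrt n\}$ (d'Orsi et al., 2021). Xie et al. (2025) attain this order with intervals that do not use $\varepsilon$, under conditions on the design and the dimension. For two arms, that model says that treatment only shifts the outcome distribution. Athey et al. (2023) allow thick tails under parametric models for the quantile effects. Once the two clean distributions have different unknown shapes, a difference of robust locations no longer estimates the mean effect. In one-sample Gaussian location models, an unknown $\varepsilon$ is itself costly for inference (Luo and Gao, 2024; Wang et al., 2026).

This paper replaces the model for the signal by a known moment bound. Its contributions are as follows.

(i) We prove a sharp convolution inequality for arbitrary probability laws (Theorem 1). For every law with an atom, it yields a bounded score that is exactly unbiased on a given interval.

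(ii) We construct an estimator of any linear contrast. Its error has the optimal dependence on $\varepsilon$, on the moment order and on the weights, provided that no weight is dominant (Theorems 2 and 3).

(iii) We derive minimax rates and confidence intervals for a Hölder-smooth CATE (Theorems 4 and 5). For bounded outcomes, contamination replaces $n$ by $n(1-\varepsilon)^2$ in the rate. If the error law is only assumed to put a fixed mass on a unit interval, $n$ is replaced by $n(\log\log n/\log n)^2$. The latter case covers all four simulation designs of Mo and Wang.

Several ingredients are borrowed. Eliminating a common convolution factor by cross-multiplication comes from blind channel identification (Xu et al., 1995). Bounding risk by a modulus of continuity follows Donoho and Liu (1991). The proof of Theorem 1 is in the spirit of Bernstein inequalities with analytic majorants (Levin, 1980). The lower bounds use the two-sided geometric law familiar from differential privacy (Ghosh et al., 2012) and band-limited extrapolation of the kind that produces superoscillations (Berry, 1994). To our knowledge, Theorem 1 and the resulting bounds for general contrasts are new.

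Section 2 defines the model and the estimator. Section 3 analyzes robustness, Section 4 treats the CATE, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Outlier-Resistant Estimation

### 2.1 Definition of the Contrast

We observe
$$Y_i=u_i+\xi_i,\qquad i=1,\dots,n,$$
where $u_i$ is the clean outcome. The target is the value that a linear estimator would have taken on clean data:
$$\theta=\sum_i w_iu_i,\qquad \sum_i w_i=0,\quad w\neq0 .$$

**Assumption 1.** The $\xi_i$ are i.i.d. with an unknown law $Q$ and are independent of $(u,w)$.

We condition on $(u,w)$, so the clean outcomes may be arbitrarily heterogeneous and dependent. Define
$$\alpha_Q(\ell)=\sup_xQ([x,x+\ell]),\qquad \varepsilon=1-\alpha_Q(0),\qquad a_\varepsilon=\frac{\sqrt\varepsilon}{1-\varepsilon}.$$
Thus $\varepsilon\le\mathbb P(\xi_i\neq0)$, and $\varepsilon=1$ if $Q$ has no atom.

**Assumption 2.** For known $q\in(1,\infty]$ and $B>0$, we have $(\sum_i|w_i||u_i|^q)^{1/q}\le B$. For $q=\infty$ this means $|u_i|\le B$ whenever $w_i\ne0$.

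Put $\kappa=1-1/q$ and $\Lambda_n=\log n/\log\log n$, with $n\ge16$. In Sections 2 and 3 and their proofs, $c$ and $C$ denote positive absolute constants.

### 2.2 Identification

Multiplying $w$ by $t>0$ multiplies $\theta$ by $t$ and $B$ by $t^{1/q}$. Theorems 2 and 3 respect this scaling. We therefore define the procedure for $\|w\|_1=2$ and rescale in general. The positive and negative parts $w^\pm$ then give probability laws
$$P_\pm=\sum_iw_i^\pm\delta_{u_i},\qquad H_\pm=\sum_iw_i^\pm\delta_{Y_i},\qquad \mathbb EH_\pm=P_\pm*Q .$$

Write $F_\nu(y)=\nu((-\infty,y])$. By Fubini's theorem, $\theta=\int F_{(P_--P_+)*Q}(y)\,dy$ for every $Q$, so $\theta$ is identified. However, the empirical version of this integral is the nonrobust $\sum_iw_iY_i$. We use instead the relation
$$(P_+*Q)*P_-=(P_-*Q)*P_+ .\tag{2.1}$$

### 2.3 Algorithm

Let $\psi_B(y)=\max\{-B,\min(y,B)\}$ be Huber's score, and let $\mathsf U$ be the uniform law on $[-B,B]$. For a signed measure $\nu$ of total mass zero, put
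$$\|\nu\|_*=\frac1{2B}\sup_z\Big|\int\psi_B(y-z)\,\nu(dy)\Big|=\|F_{\nu*\mathsf U}\|_\infty .$$
This norm is at most $\|F_\nu\|_\infty$, and it does not increase under convolution with a probability law.

Let $\mathcal G$ be the set of pairs $G=(G_+,G_-)$ of probability laws with $\int|x|^q\,d(G_++G_-)\le B^q$. For $q=\infty$ both laws are required to be supported on $[-B,B]$. Motivated by (2.1), define
$$D(G)=\|H_+*G_--H_-*G_+\|_*,\qquad \theta(G)=\int x\,d(G_+-G_-).$$
The set $\mathcal G$ is convex and weakly compact. On it, $D$ is convex and continuous, and $\theta(\cdot)$ is affine and continuous. Hence $\{\theta(G):G\text{ minimizes }D\}$ is a compact interval, and our estimator $\hat\theta$ is its midpoint.

For $\gamma\in(0,1)$ and $\bar\varepsilon\in(0,1]$, our confidence interval is
$$\mathcal I=\big\{\theta(G):G\in\mathcal G,\ D(G)\le12(\bar\varepsilon/\gamma)^{1/2}\|w\|_2\big\}.$$
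Here $\bar\varepsilon$ is an upper bound for $\varepsilon$. The choice $\bar\varepsilon=1$ is always allowed.

**Remark 1.** Both objects are given by linear programs over measures. Rounding $G$ toward zero on a grid of mesh $mB$ preserves $\mathcal G$. It changes $D$ by at most $m$ and $\theta(G)$ by at most $2mB$. For $q=\infty$ the gridded program is finite, because the integral defining $D$ is piecewise linear in $z$.

## 3. Robustness Analysis

### 3.1 A Convolution Inequality

The error of $\hat\theta$ is the integral of a signed function $k$, whereas the data control only $\|k*Q\|_\infty$. The following theorem connects the two.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $Q$ be any probability law on $\mathbb R$. Let $k\in L^1(\mathbb R)$ and $\sigma>0$ satisfy*
$$A:=\Big|\int k\Big|>0,\qquad\int_{|x|>\sigma}|k|\le c_0A .$$
*Put $L=2+\log(\|k\|_1/A)$. Then for every $\ell>0$,*
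$$\alpha_Q(\ell)\,A\le C\Big\{\ell+\frac{\ell L}{\log(1+\ell L/\sigma)}\Big\}\|k*Q\|_\infty .\tag{3.1}$$
*In particular, letting $\ell\downarrow0$,*
$$\alpha_Q(0)\,A\le C\sigma\|k*Q\|_\infty .\tag{3.2}$$

For nonnegative $k$, inequality (3.2) is immediate. It is also easy when $\alpha_Q(0)$ is bounded away from $1/2$ from above, since $\|k*Q\|_\infty\ge\{2\alpha_Q(0)-1\}\|k\|_\infty$. For smaller atoms, convolution with $Q$ need not be invertible, and the characteristic function of $Q$ can vanish on long intervals. The theorem says that cancellation still costs only an absolute constant.

The order in (3.2) is attained by $k=1_{[0,\sigma)}$ and $Q$ uniform on $\{\sigma,2\sigma,\dots,m\sigma\}$.

### 3.2 Influence Function

**Corollary 1.** *Suppose that $Q$ has an atom of mass $\alpha>0$, and let $\sigma>0$. There is a function $\psi$, with supremum norm and total variation at most $C\sigma/\alpha$, such that*
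$$\mathbb E\psi(u+\xi)=u\qquad\text{for all }|u|\le\sigma .$$

If $|U-\mu|\le\sigma$ and $U$ is independent of $\xi$, this gives $\mathbb E\psi(U+\xi-\mu)=\mathbb EU-\mu$. An estimating equation of the form used by Mo and Wang (2026) can therefore target the clean mean with bounded influence and without symmetry. This score depends on $Q$, but the estimator $\hat\theta$ never has to find it.

### 3.3 Breakdown Properties

Let $\Delta=\|H_+-P_+*Q\|_*+\|H_--P_-*Q\|_*$. The next lemma is deterministic.

**Lemma 1.** *Let Assumption 2 hold with $\|w\|_1=2$. Then $P=(P_+,P_-)\in\mathcal G$ and $D(P)\le\Delta$. If $G\in\mathcal G$ and $D(G)+\Delta\le t$, then:*

*(a) $|\theta(G)-\theta|\le CB\{t/\alpha_Q(0)\}^\kappa$, provided that $\alpha_Q(0)>0$;*

*(b) $|\theta(G)-\theta|\le CB\Lambda_nt/\alpha_Q(B)$, provided that $q=\infty$ and $t\ge n^{-1/2}$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

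*(a) If $\varepsilon<1$, then*
$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le CB\Big(\frac{\sqrt\varepsilon\,\|w\|_2}{1-\varepsilon}\Big)^{\kappa}.$$

*(b) If $q=\infty$, then for every $Q$,*
$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le CB\Lambda_n\|w\|_2/\alpha_Q(B).$$

*(c) Suppose that $\varepsilon\le\bar\varepsilon$. With probability at least $1-\gamma$, the interval $\mathcal I$ contains $\theta$ and its length obeys the following bounds. It is at most $CB\{(\bar\varepsilon/\gamma)^{1/2}\|w\|_2/(1-\varepsilon)\}^\kappa$ if $\varepsilon<1$. It is at most $C\gamma^{-1/2}B\Lambda_n\|w\|_2/\alpha_Q(B)$ if $q=\infty$.*

When there are no outliers, $\hat\theta$ equals the clean estimator exactly. For a balanced difference of means, $\hat\theta-\theta\to0$ whenever $\sqrt n(1-\varepsilon)\to\infty$. In this model the estimator thus tolerates a contamination fraction tending to one.

**Theorem 3.** *Let $0<\varepsilon<1$, $q\in(1,\infty]$ and $B>0$. Suppose that*
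$$\|w\|_\infty\le\min(a_\varepsilon,1/a_\varepsilon)\,\|w\|_2/400 .$$
*There is a law $Q$ with $\mathbb P(\xi\ne0)=\varepsilon$ such that every estimator $\tilde\theta$, even one that knows $Q$, satisfies*
$$\sup_u\mathbb P\big\{|\tilde\theta-\theta|\ge B(a_\varepsilon\|w\|_2)^\kappa/40\big\}\ge1/3 .$$
*The supremum is over all $u$ satisfying Assumption 2.*

For weights of equal magnitude, this covers the range $C/n\le\varepsilon\le1-C/\sqrt n$.

**Remark 2.** Lemma 1 also handles departures from Assumption 1. With $\|w\|_1=2$, arbitrarily replacing observations of total absolute weight $\Delta_0$ increases $\Delta$ by at most $\Delta_0$. If $\varepsilon<1$, this adds at most $CB\{\Delta_0/(1-\varepsilon)\}^\kappa$ to the bound in Theorem 2(a).

## 4. Asymptotic Properties of the CATE Estimator

Let $(X_i,T_i,Y_i^{(0)},Y_i^{(1)})$ be i.i.d., with binary treatment $T_i$ and clean outcome $u_i=Y_i^{(T_i)}$. For a $d$-dimensional subvector $X_1$ of $X$, the CATE is
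$$\tau(x_1)=\mathbb E(Y^{(1)}-Y^{(0)}\mid X_1=x_1).$$
The case $d=0$ is the average treatment effect. Fix $\gamma\in(0,1)$.

**Assumption 3.**

(a) The $\xi_i$ are i.i.d. and independent of all clean variables.

(b) We have $(Y^{(0)},Y^{(1)})\perp T\mid X$, and $\pi(X)=\mathbb P(T=1\mid X)$ is bounded away from 0 and 1.

(c) For a known $q\in[2,\infty]$ and $t=0,1$, we have $\mathbb E(|Y^{(t)}|^q\mid X_1)\le1$. For $q=\infty$ this means $|Y^{(t)}|\le1$.

(d) On a fixed cube centered at $x_1$, the density of $X_1$ is bounded above and away from zero, and $\tau$ lies in a fixed Hölder ball of order $s>0$.

(e) An estimator $\hat\pi$ based on $(X_i,T_i)_{i\le n}$ satisfies $\|\hat\pi-\pi\|_\infty\le C_\pi n^{-1/2}$ with probability at least $1-\gamma/5$.

From here on, constants may depend on $\gamma,q,s,d$ and the constants in Assumption 3, which are treated as known.

### 4.1 Consistency and Confidence Interval

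Choose a bandwidth $h$ for which the window $\{x:\|x-x_1\|_\infty\le h\}$ lies in the cube, and put $N=nh^d$. Let $v$ be the local polynomial weights (Stone, 1982). These form the vector of least Euclidean norm that is supported on the window and satisfies $\sum_iv_ip(X_{i1})=p(x_1)$ for all polynomials $p$ of degree less than $s$. For $d=0$, take $v_i=1/n$ and delete the terms $h^s$ below. Put
$$S_i=\frac{T_i}{\hat\pi(X_i)}-\frac{1-T_i}{1-\hat\pi(X_i)},\qquad w_i=v_i\Big(S_i-\sum_jv_jS_j\Big).$$

Let $\hat\tau(x_1)$ be the estimator $\hat\theta$ for these weights. We take $B=1$ if $q=\infty$, and otherwise $B$ is a sufficiently large constant. Let $\mathcal J$ be the interval $\mathcal I$, computed with $\gamma/5$ in place of $\gamma$ and widened by $C(h^s+N^{-1/2})$ on each side. If $v$ does not exist or $w=0$, set $\hat\theta=0$ and $\mathcal I=\{0\}$.

**Theorem 4.** *Let Assumption 3 hold and let $N\ge C$. Each of the following holds with probability at least $1-\gamma$.*

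*(a) If $\varepsilon<1$, then*
$$|\hat\tau(x_1)-\tau(x_1)|\le C\{h^s+N^{-1/2}+(a_\varepsilon N^{-1/2})^\kappa\}.$$

*(b) If $\varepsilon\le\bar\varepsilon$, then $\tau(x_1)\in\mathcal J$. If also $\varepsilon<1$, its length obeys the bound in (a) with $\sqrt{\bar\varepsilon}/(1-\varepsilon)$ in place of $a_\varepsilon$.*

*(c) If $q=\infty$, then for every $Q$ the error of $\hat\tau(x_1)$ and, with $\bar\varepsilon=1$, the length of $\mathcal J$ are at most $C\{h^s+\Lambda_nN^{-1/2}/\alpha_Q(1)\}$.*

With $\bar\varepsilon=1$, the interval is valid for every contamination law. Its length bound then has the same order as the bound in (a) if $q=\infty$, or if $\varepsilon$ is bounded away from zero.

### 4.2 Minimax Rates

Define
$$\rho_n=n^{-s/(2s+d)}+\Big\{\frac{\varepsilon}{n(1-\varepsilon)^2}\Big\}^{s\kappa/(2s+\kappa d)}.$$
When $\rho_n$ is small, the choice $h=\rho_n^{1/s}$ makes the bound in Theorem 4(a) of order $\rho_n$. Otherwise the estimator $0$ has error of order at most one. For fixed $\alpha_Q(1)$, a suitable $h$ in Theorem 4(c) gives the rate $(\Lambda_n^2/n)^{s/(2s+d)}$. Neither rate can be improved.

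**Theorem 5.** *Consider the laws satisfying Assumption 3 with known $\pi\equiv1/2$. The following bounds hold even for estimators that are given $Q$.*

*(a) Over contamination laws with $\mathbb P(\xi\neq0)\le\varepsilon<1$, every estimator has error at least $c\min(\rho_n,1)$ with worst-case probability at least $1/3$.*

*(b) Let $q=\infty$, fix $\alpha\in(0,1)$, and let $n$ be large. Over contamination laws with $\alpha_Q(1)\ge\alpha$, every estimator has error at least $c_\alpha(\Lambda_n^2/n)^{s/(2s+d)}$ with worst-case probability at least $1/3$.*

Taking midpoints gives the same lower bounds for the length of any interval that is short and covers with probability above $2/3$. For bounded outcomes, $\rho_n\asymp\{n(1-\varepsilon)^2\}^{-s/(2s+d)}$. For the average effect with finite clean variance and fixed $\varepsilon\in(0,1)$, the minimax rate is $n^{-1/4}$.

### 4.3 Asymptotic Normality

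**Corollary 2.** *Let Assumptions 1 and 2 hold with $q=\infty$ and fixed $B$. Suppose that $\|w\|_2=O_p(1/r_n)$ and that the clean estimator satisfies $r_n(\theta-\tau)\to N(0,V)$ in distribution. If $\varepsilon=\varepsilon_n\to0$, however slowly, then $r_n(\hat\theta-\tau)\to N(0,V)$ in distribution.*

Indeed, Theorem 2(a), applied conditionally, gives $r_n(\hat\theta-\theta)=O_p(\sqrt{\varepsilon_n})$. In this regime an efficient linear estimator remains efficient after it is made outlier resistant.

## 5. Conclusions and Future Directions

Under independent additive contamination with a common law, treatment effects can be estimated without symmetry and without a model for their heterogeneity. For bounded outcomes and $\varepsilon<1$, recovering a clean linear estimator costs at most a constant times $\sqrt\varepsilon/(1-\varepsilon)$ times its worst-case standard error $B\|w\|_2$.

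Several limitations remain. The moment bound must be known, and the optimal bandwidth depends on $s$ and $\varepsilon$. Contamination that depends on treatment or on the clean outcome is covered only as a perturbation, as in Remark 2. Theorem 5(b) does not determine the dependence on $\alpha$. The constants are not optimized, and we have not studied numerical performance.

## Supplementary Materials

### S1. Proof of Theorem 1

The idea is to find a frequency at which the Fourier transform of $k$ is large and slowly varying, while a smoothed transform of $Q$ is not small. Such a frequency is located by a maximum principle.

Write $\mathcal Fg(t)=\int e^{itx}g(x)\,dx$ and $g_R(x)=Rg(Rx)$. Split $k=k_0+k_1$ with $k_0=k1_{[-\sigma,\sigma]}$. Take $c_0\le1/2$ and rescale so that $\int k_0=1$. Then $A\le2$ and $\|k_1\|_1\le2c_0$. The function $f=\mathcal Fk_0$ is entire, and
$$f(0)=1,\qquad|f(z)|\le e^{L+\sigma|\operatorname{Im}z|}.$$
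Put $\delta=\|k*Q\|_\infty$. It is positive because $\int k*Q=\int k\neq0$, and we may assume that it is finite. Fix a closed interval $I$ of length $\ell$ with $\alpha=Q(I)>0$. It suffices to prove
$$\alpha\le C\delta\{\ell+\ell L/\log(1+\ell L/\sigma)\}.$$

**Step 1: a division estimate.** Fix two even Schwartz functions $\phi$ and $\chi$ with these properties:

- $\mathcal F\phi$ equals 1 on $[-1/2,1/2]$ and is supported in $[-1,1]$.
- $\chi\ge0$, $\chi\ge1$ on $[-1,1]$, and $\mathcal F\chi$ is supported in $[-1/50,1/50]$.

For $\chi$ one can take a multiple of the square of the transform of a narrow even bump.

Put $\Gamma(R)=\|\phi_R*Q\|_\infty<\infty$. Since $\chi_R=\chi_R*\phi_R$, we have $\|\chi_R*Q\|_\infty\le C\Gamma(R)$. Hence every interval of length $2/R$ has $Q$-mass at most $C\Gamma(R)/R$. Summing over such intervals gives
$$|g(x)|\le\frac{R}{1+R^2x^2}\ \text{ for all }x\quad\Longrightarrow\quad\|g*Q\|_\infty\le C\Gamma(R).\tag{S.1}$$
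In particular, $\Gamma(R')\le C\Gamma(R)$ for $R\le R'\le2R$.

Let $g$ be one of $\phi_R$, $\phi_{2R}-\phi_R$, or $\chi_R(x)e^{-itx}$ with $t$ real. Suppose that $|f|\ge m>0$ at all complex points within distance $R/50$ of the support of $\mathcal Fg$. We claim that
$$\|g*Q\|_\infty\le C\{\delta+c_0\Gamma(R)\}/m,\tag{S.2}$$
where $C$ does not depend on $c_0$.

Define $\tilde g$ by $\mathcal F\tilde g=\mathcal Fg/f$. Cauchy's estimates for $1/f$ give $|(\mathcal F\tilde g)^{(j)}|\le C/(mR^j)$ for $j\le2$. The support of $\mathcal F\tilde g$ has measure at most $4R$. Therefore $|\tilde g(x)|\le CR/\{m(1+R^2x^2)\}$. Since $g=\tilde g*k_0$,
$$g*Q=\tilde g*(k*Q)-k_1*(\tilde g*Q),$$
and (S.2) follows from (S.1).

**Step 2: choice of a scale.** Write $f(z)=\sum_jf_jz^j$. Let $m(R)=\max_j|f_j|R^j$, and let $j(R)$ be the largest maximizing index. This index is nondecreasing, right-continuous and zero for small $R$. It is unbounded, because $f$ tends to zero on the real line and so is not a polynomial.

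Let $r_1$ and $r$ be the first radii at which $j(R)\ge1$ and $j(R)\ge3$, respectively. Then $m(r_1)=1$ and $m(R)\ge\max(1,R/r_1)$. Moreover,
$$m(Kr)\ge K^3m(r)\ \ (K\ge1),\qquad|f(z)|\le2m(r)\ \ (|z|\le r/2).\tag{S.3}$$
We claim that
$$\Gamma(R)\le C\delta\qquad\text{for all }R\le r.\tag{S.4}$$

Since $|f_j|\le r_1^{-j}$, we have $|f|\ge1/2$ on $|z|\le r_1/3$. For $R\le r_1/4$, (S.2) with $g=\phi_R$ gives $\Gamma(R)\le2C\{\delta+c_0\Gamma(R)\}$. Fix $c_0$ so small that the last term can be absorbed. This proves (S.4) for these $R$.

Now consider the radii $R=2^ir_1/4<r$ with $i\ge0$. The function $j$ has at most three jumps in $(0,r]$. So for all but an absolutely bounded number of these radii, it equals a constant $j\le2$ on $[R/20,20R]$.

Take such a radius, and let $R/4\le|z|\le4R$. Comparing terms at the radii $|z|/5$ and $5|z|$ gives $|f_lz^l|\le5^{-|l-j|}|f_jz^j|$ for all $l$. Hence
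$$|f(z)|\ge|f_jz^j|/2\ge m(R)/32\ge2^i/128 .$$
The transform of $\phi_{2R}-\phi_R$ is supported in $R/2\le|t|\le2R$. Thus (S.2) yields
$$\delta+\Gamma(2R)\le(1+C2^{-i})\{\delta+\Gamma(R)\}.$$
At the exceptional radii, and between consecutive radii, use $\Gamma(R')\le C\Gamma(R)$. The product of all these factors is bounded, which proves (S.4).

If $r\ge1/\ell$, then $\alpha\le C\ell\,\Gamma(1/\ell)\le C\ell\delta$, and we are done. From now on, assume that $r<1/\ell$.

**Step 3: a positive harmonic function.** Put $b=L/\sigma$. For $y>0$, partition $I$ into at most $1+\ell y$ intervals of length at most $1/y$. The Cauchy–Schwarz inequality gives
$$\iint_{I\times I}e^{-y|x-x'|}\,Q(dx)Q(dx')\ge\frac{\alpha^2}{e(1+\ell y)}.$$
Integrating over $0<y<b$, we find a point $x_0\in I$ with
$$\int_I\int_0^be^{-y|x-x_0|}\,dy\,Q(dx)\ge\beta:=\frac{\alpha\log(1+\ell b)}{e\ell}.$$
Translate $Q$ so that $x_0=0$. This changes neither $\delta$ nor $\Gamma$.

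Let $Q_1(dx)=\chi(rx)Q(dx)$. This measure dominates $Q$ on $I$. By (S.4), its total mass is at most $C_1\delta/r$ for an absolute constant $C_1$. For $z=t+iy$, define
$$W(z)=\int\frac{1-e^{-|y||x|}\cos(tx)}{|x|}\,Q_1(dx),$$
where the integrand equals $|y|$ at $x=0$.

For $y\ge0$, $W$ is the imaginary part of a primitive of $z\mapsto\int e^{iz|x|}Q_1(dx)$. Also, $W$ is even in $y$. It therefore has the following properties:

- It is harmonic off the real line and Lipschitz with constant $C_1\delta/r$.
- Its derivative in $|y|$ at a real point $t$ is $\operatorname{Re}\mathcal FQ_1(t)$.
- $W\ge0$, $W(0)=0$, and $W\ge\beta$ on the lines $|y|=b$.

Set $\lambda=2L/\beta$ and $K=1/(C_1\lambda\delta)$. It remains to bound $K$ by an absolute constant, since this gives $\beta\le CL\delta$, which is the desired inequality.

Suppose that $K\ge8e^{1+3\pi}$. The function $\lambda W$ is Lipschitz with constant $1/(Kr)$, and $\lambda W(ib)\ge2L\ge1$. Hence $Kr\le b$.

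**Step 4: the maximum principle.** On the strip $|y|\le b$, put
$$p(z)=(1+|y|/r)^2+t^2/r^2,\qquad V(z)=\log|f(z)|-\lambda W(z)-\log p(z).$$
For $y\ge0$ we have $p(z)=|1-iz/r|^2$, so $V$ is subharmonic in each open half of the strip. It tends to $-\infty$ uniformly as $|t|\to\infty$. Also $V\le0$ on $|y|=b$, and $V(0)=0$. Therefore $V$ attains its maximum $M\ge0$ over the strip at a real point $t_*$.

On the circle $|z|=Kr$, Cauchy's inequality and (S.3) give $\max|f|\ge K^3m(r)$. On the same circle, $\lambda W\le1$ and $p\le4K^2$. Thus $M\ge\log\{Km(r)/(4e)\}$.

On the segment $[-r/2,r/2]$ and on the lines $|y|=b$, we have $V\le\log\{2m(r)\}$. On these sets, therefore,
$$M-V\ge\log\{K/(8e)\}\ge3\pi .$$
In particular, $|t_*|>r/2$. The minimum principle in each half of the strip now gives
$$M-V(t+iy)\ge3\int_{-r/2}^{r/2}\frac{|y|\,dx}{(t-x)^2+y^2},$$
because the integral is $\pi$ times the harmonic measure of the segment in a half-plane.

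Add this inequality at the points $t_*+iy$ and $t_*-iy$, divide by $2y$, and let $y\downarrow0$. Since $f(t_*)\ne0$, the first-order terms from $\log|f|$ cancel. We obtain
$$\lambda\operatorname{Re}\mathcal FQ_1(t_*)+\frac{2r}{r^2+t_*^2}\ge\frac{3r}{t_*^2-r^2/4},$$
and hence
$$\lambda|\mathcal FQ_1(t_*)|\ge\frac r{r^2+t_*^2}.\tag{S.5}$$

**Step 5: conclusion.** The disc $|z-t_*|\le r$ lies in the strip. On it, $V(z)\le V(t_*)$, $\lambda|W(z)-W(t_*)|\le1$ and $p(z)\le4p(t_*)$. Consequently $|f(z)|\le4e|f(t_*)|$ there. Schwarz's lemma gives
$$|f(z)-f(t_*)|\le12|f(t_*)|\,|z-t_*|/r .$$
Since $V(t_*)\ge0$, it follows that $|f|\ge|f(t_*)|/2\ge p(t_*)/2$ on $|z-t_*|\le r/25$.

Apply (S.2) and (S.4) to $g(x)=\chi_r(x)e^{-it_*x}$, for which $(g*Q)(0)=r\mathcal FQ_1(t_*)$. This yields
$$\lambda|\mathcal FQ_1(t_*)|\le\frac{C\lambda\delta}{r\,p(t_*)}=\frac{C}{C_1K}\,\frac r{r^2+t_*^2}.$$
Comparison with (S.5) gives $K\le C/C_1$. Thus $K$ is bounded by an absolute constant in all cases. ∎

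### S2. Proof of Corollary 1

Let $k$ range over the continuous functions with compact support in $(-2\sigma,2\sigma)$. By (3.2), the map $k*Q\mapsto\int k$ is a well-defined linear functional on a subspace of $C_0(\mathbb R)$, with norm at most $C\sigma/\alpha$. The Hahn–Banach and Riesz theorems represent it by a signed measure $\mu$ of total variation at most $C\sigma/\alpha$:
$$\int k=\iint k(y-x)\,Q(dx)\,\mu(dy).$$
Thus the image of $\mu\otimes Q$ under $(y,x)\mapsto y-x$ equals Lebesgue measure on $(-2\sigma,2\sigma)$. It follows that $\mathbb EF_\mu(u+\xi)=u+\mathbb EF_\mu(\xi)$ for $|u|\le\sigma$. Take $\psi=F_\mu-\mathbb EF_\mu(\xi)$. ∎

### S3. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Assumption 2 says that $P\in\mathcal G$. Relation (2.1) and the contraction property of $\|\cdot\|_*$ give $D(P)\le\Delta$.

For $G\in\mathcal G$, put
$$k=F_{(P_+*G_--P_-*G_+)*\mathsf U}.$$
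Contraction also gives $\|k*Q\|_\infty\le D(G)+\Delta\le t$. The function $k$ is the difference of the distribution functions of two variables, each with $L^q$ norm at most $3B$. Therefore
$$\int k=\theta(G)-\theta,\qquad\|k\|_1\le6B,\qquad\int_{|x|>\sigma}|k|\le6B(3B/\sigma)^{q-1}\quad(q<\infty).$$
For $q=\infty$, $k$ vanishes outside $[-3B,3B]$. We may assume that $A=|\theta(G)-\theta|>0$.

(a) Take $\sigma=3B\{6B/(c_0A)\}^{1/(q-1)}$, or $\sigma=3B$ if $q=\infty$. By (3.2),
$$(A/B)^{1/\kappa}\le C(6/c_0)^{1/(q-1)}\,t/\alpha_Q(0).$$
Raise both sides to the power $\kappa$. The resulting constant is absolute because $\kappa/(q-1)=1/q\le1$.

(b) If $A\le Bt/\alpha_Q(B)$, there is nothing to prove. Otherwise $A>Bn^{-1/2}$, so $L\le2+\log(6\sqrt n)$. Apply (3.1) with $\ell=B$ and $\sigma=3B$, and use the fact that $L/\log(1+L/3)$ is increasing in $L$. ∎

*Proof of Theorem 2.* By scaling, assume that $\|w\|_1=2$. Choose $x_0$ with $Q(\{x_0\})=1-\varepsilon$, and put $\zeta_i=1\{\xi_i\ne x_0\}$. The process $F_{H_+-P_+*Q}(y)$ is the centered version of
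$$\sum_iw_i^+\zeta_i\big(1\{Y_i\le y\}-1\{u_i+x_0\le y\}\big).$$

Symmetrization with independent random signs costs a factor 2 in the $L^2$ norm of the supremum over $y$. Condition on the $\xi_i$. Each of the two resulting sums is then a partial sum of independent centered terms along a fixed ordering. By Doob's inequality, its supremum has conditional $L^2$ norm at most $2\{\sum_i(w_i^+)^2\zeta_i\}^{1/2}$.

Hence $\|F_{H_+-P_+*Q}\|_\infty$ has $L^2$ norm at most $8\sqrt\varepsilon\|w^+\|_2$. The same argument applies to $H_-$, so
$$(\mathbb E\Delta^2)^{1/2}\le12\sqrt\varepsilon\,\|w\|_2 .\tag{S.6}$$

Every minimizer of $D$ satisfies $D(G)\le D(P)\le\Delta$. Part (a) follows from Lemma 1(a) with $t=2\Delta$, together with (S.6) and Jensen's inequality. Part (b) follows from Lemma 1(b) with $t=2\Delta+\|w\|_2$, since $\|w\|_2\ge2/\sqrt n$.

For (c), let $t_0=12(\bar\varepsilon/\gamma)^{1/2}\|w\|_2$. By (S.6) and Markov's inequality, $\Delta\le t_0$ with probability at least $1-\gamma$. On this event $P$ is feasible, so $\theta\in\mathcal I$. The two length bounds follow from Lemma 1 with $t=2t_0$ and $t=2t_0+\|w\|_2$, respectively. ∎

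### S4. Proof of Theorem 3

Let $Q_{\varepsilon,\sigma}$ put mass $(1-\varepsilon)\vartheta^{|j|}$ at $j\sigma$ for $j\in\mathbb Z$, where $\vartheta=\varepsilon/(2-\varepsilon)$. Summing geometric series shows that this is a probability law and that
$$\chi^2(\delta_{\pm\sigma}*Q_{\varepsilon,\sigma}\,\|\,Q_{\varepsilon,\sigma})=(1-\vartheta)^2/\vartheta\le4/a_\varepsilon^2 .\tag{S.7}$$

By scaling, take $B=1$. Put $m=a_\varepsilon\|w\|_2/10$, $\sigma=(2m)^{-1/q}$ and $Q=Q_{\varepsilon,\sigma}$. We compare $u=0$ with the prior $u_i=\sigma\operatorname{sign}(w_i)b_i$. Here the $b_i$ are independent Bernoulli variables with means
$$\eta_i=a_\varepsilon|w_i|/(10\|w\|_2)\le1 .$$
By (S.7), the $\chi^2$ divergence between the two laws of the data is at most
$$\prod_i(1+4\eta_i^2/a_\varepsilon^2)-1\le e^{0.04}-1 .$$
Their total variation distance is therefore below $0.11$.

The variable $Z=\sum_i|w_i|b_i$ has mean $m$ and variance at most $\|w\|_\infty m\le m^2/40$. Thus $m/2\le Z\le2m$ with probability at least $0.9$. On this event Assumption 2 holds, and $\theta=\sigma Z\ge(2m)^\kappa/4$.

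Let $p$ be the worst-case probability of an error of at least $(2m)^\kappa/8$. The test that compares $|\tilde\theta|$ with this threshold has total error probability at most $2p+0.1$. Hence $2p+0.1\ge0.89$, so $p>1/3$. Finally, $(2m)^\kappa/8\ge(a_\varepsilon\|w\|_2)^\kappa/40$. ∎

### S5. Proof of Theorem 4

Consider the Gram matrix of the monomials in $(X_{i1}-x_1)/h$ of degree less than $s$, summed over the window and divided by $N$. Its expectation has eigenvalues bounded above and away from zero, and its entries have variance $O(1/N)$. So with probability at least $1-C/N\ge1-\gamma/5$, the window contains at most $CN$ points and $\max_i|v_i|\le C/N$. On this event, Taylor's theorem and polynomial reproduction give
$$\|v\|_1\le C,\qquad\|v\|_2\le CN^{-1/2},\qquad\Big|\sum_iv_i\tau(X_{i1})-\tau(x_1)\Big|\le Ch^s .$$

Condition on the $X_{i1}$. Let $S_i^0$ and $w_i^0$ be defined with $\pi$ in place of $\hat\pi$. The $S_i^0$ are bounded, and
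$$\mathbb E(S_i^0\mid X_{i1})=0,\qquad\mathbb E(S_i^0u_i\mid X_{i1})=\tau(X_{i1}),\qquad\mathbb E(u_i^2\mid X_{i1})\le2 .$$
Write
$$\sum_iw_i^0u_i=\sum_iv_iS_i^0u_i-\Big(\sum_iv_iS_i^0\Big)\Big(\sum_iv_iu_i\Big).$$
Independence and the Cauchy–Schwarz inequality show that this differs from $\tau(x_1)$ by at most $C(h^s+N^{-1/2})$ in conditional $L^1$ norm.

On the event in Assumption 3(e), we have $|w_i-w_i^0|\le Cn^{-1/2}|v_i|$ and $|w_i|\le C|v_i|$. Moreover, $\sum_i|v_i||u_i|$ has bounded conditional mean, and so does $\sum_i|v_i||u_i|^q$ when $q<\infty$. Apply Markov's inequality to these quantities. Outside events of total probability at most $4\gamma/5$, including the two above, Assumption 2 holds and
$$|\theta-\tau(x_1)|\le C(h^s+N^{-1/2}),\qquad\|w\|_2\le CN^{-1/2}.$$

These events depend only on the clean variables. Condition on those variables and apply Theorem 2 with error probability $\gamma/5$, using Markov's inequality for the point estimator. This proves (a), (b) and (c). ∎

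### S6. Proof of Theorem 5

We use the two-point method. Suppose that two one-observation laws have $\chi^2$ divergence at most $0.1/n$ and that their targets differ by $2t$. The $n$-sample laws are then within total variation distance $1/3$. So every estimator has error at least $t$ with probability at least $1/3$ under one of them.

Let $T$ be an independent fair coin, and give $X_1$ a fixed bounded admissible density. Let $\varphi(x)=\varphi_0\{(x-x_1)/h\}$, where $\varphi_0$ is a smooth compactly supported bump with values in $[0,1]$ and $\varphi_0(0)=1$. For $d=0$, take $\varphi=1$. When $h\le1$, a sufficiently small multiple of $h^s\varphi$ lies in the Hölder ball.

**(a)** Take $Y^{(0)}=0$. For the first term of $\rho_n$, let $Q=\delta_0$ and $h=n^{-1/(2s+d)}$. Let $Y^{(1)}\in\{-1,1\}$ have conditional mean either $0$ or $ch^s\varphi(X_1)$. The divergence is at most $Cc^2/n$.

For the second term, assume that $\varepsilon>0$. By reducing $\varepsilon$ if necessary, we may also assume that $a_\varepsilon^2\le n$. Put
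$$h=(a_\varepsilon^2/n)^{\kappa/(2s+\kappa d)},\qquad\eta=ca_\varepsilon(nh^d)^{-1/2}=ch^{s/\kappa},\qquad\sigma=\eta^{-1/q},$$
and take $Q=Q_{\varepsilon,\sigma}$. Under the first law, $Y^{(1)}=0$. Under the second, $Y^{(1)}=\sigma$ with conditional probability $\eta\varphi(X_1)$, and $Y^{(1)}=0$ otherwise.

The moment condition holds, and the second law has CATE $c^\kappa h^s\varphi$. By (S.7), the divergence is at most $Ch^d\eta^2/a_\varepsilon^2=Cc^2/n$. Taking $c$ small in both constructions proves (a).

**(b)** Constants may now depend on $\alpha$. The function $(1-\sin z/z)/z^2$ is entire. It is comparable to $(1+z^2)^{-1}$ on the real line, and its modulus is at most $Ce^{|\operatorname{Im}z|}/(1+|z|^2)$. Rescaling and normalizing it gives a probability density $p$ with $\int_{-1/2}^{1/2}p\ge\sqrt\alpha$. For some constant $\nu\ge1$,
$$|p(x-z)|\le Ce^{\nu|z|}p(x),\qquad x\in\mathbb R,\ z\in\mathbb C .\tag{S.8}$$

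Let $J$ be a large integer and put $\sigma=J/(2e^{\nu+1})\ge1$. Let $c_0',\dots,c_J'$ be the Lagrange weights that extrapolate polynomials of degree at most $J$ from the nodes $0,1/J,\dots,1$ to the point $\sigma$. They satisfy
$$\sum_j|c_j'|\le\sum_j\frac{(\sigma J)^J}{j!(J-j)!}\le(2e\sigma)^J=e^{-\nu J}J^J .$$

Expand $z\mapsto p(x-z)$ at zero to degree $J$. By (S.8) and Cauchy's estimates on $|z|=J$, the remainder for $|z|\le\sigma$ is at most $Ce^{\nu J}(|z|/J)^{J+1}p(x)$. The polynomial part is extrapolated exactly. Therefore
$$\Big|\sum_jc_j'\,p(x-j/J)-p(x-\sigma)\Big|\le Cp(x).\tag{S.9}$$

The signed measure $\mu=\sum_jc_j'\delta_{j/J}-\delta_0$ has total mass zero and first moment $\sigma$. Write $\mu=M(\Pi_1-\Pi_0)$, where $\Pi_0$ and $\Pi_1$ are probability laws on $[0,1]$ and $M\le J^J$.

Let $Q$ have density $p_Q=p*Q_{1-\sqrt\alpha,\sigma}$, so that $\alpha_Q(1)\ge\alpha$. A shift by $\sigma$ multiplies the masses of the geometric law by at most a constant. Together with (S.9), this gives $|\mu*p_Q|\le Cp_Q$.

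Now put
$$h=(\Lambda_n^2/n)^{1/(2s+d)},\qquad\eta=c(nh^d)^{-1/2}=ch^s/\Lambda_n,\qquad J=\lfloor c'\Lambda_n\rfloor,$$
where $0<c'<s/(2s+d)$. For large $n$ we have $J^J\le n^{c'}$, and hence $M\eta\le1/2$.

Let $\Pi=(\delta_0+\Pi_0)/2$. Under the first law, both potential outcomes have distribution $\Pi$, independently of $X$. Under the second, the conditional distribution of $Y^{(1)}$ is changed to $\Pi+\eta\varphi(X_1)\mu$. This is a probability law on $[0,1]$ because $M\eta\le1/2$.

The two CATE functions are $0$ and $\eta\sigma\varphi$, where $\eta\sigma\asymp ch^s$. Since $\Pi*p_Q\ge p_Q/2$, the divergence is at most
$$Ch^d\eta^2\int\frac{(\mu*p_Q)^2}{p_Q}\le Cc^2/n .$$
Taking $c$ small proves (b). ∎

## References

Abrevaya, J., Y.-C. Hsu, and R. P. Lieli (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* 33, 485–505.

Athey, S., P. J. Bickel, A. Chen, G. W. Imbens, and M. Pollmann (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. Ser. B* 85, 1615–1638.

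Berry, M. V. (1994). Faster than Fourier. In *Quantum Coherence and Reality*. World Scientific.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

d'Orsi, T., G. Novikov, and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. In *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2009.14774.

Ghosh, A., T. Roughgarden, and M. Sundararajan (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41, 1673–1693.

Harada, K. and H. Fujisawa (2024). Outlier-resistant estimators for average treatment effect in causal inference. *Statist. Sinica* 34. arXiv:2106.13946.

Levin, B. Ja. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

Luo, Y. and C. Gao (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

Mo, R. and H. Wang (2026). Outlier resistant inference for conditional average treatment effect. *Statist. Sinica*, doi:10.5705/ss.202026.0330.

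Qiu, Z., X. Wang, X. Song, Y. Wang, and Y. Tang (2026). Robust forest-based estimation of heterogeneous treatment effect under high-dimensional confounding. arXiv:2611.28662.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Wang, Q., S. Chai, and C. Gao (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Xie, D., C. Gao, and J. Lafferty (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.
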